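# A Short Proof of the Local Convergence Theorem for Weighted-Newton Methods in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sharma, Argyros and Kumar stated a radius of convergence, error bounds and a uniqueness ball for three weighted-Newton methods in Banach spaces. Their hypotheses are generalized Lipschitz and boundedness conditions on the first derivative and on a divided difference. We give a short proof of their main theorem with the same radius and bounds. The last substep is exactly the average of two chord steps, so one elementary estimate controls both substeps that follow the Newton step. This also closes a gap in the published proof, and a brief supplement covers the other two methods. One hypothesis is printed with two arguments transposed. We read it as the original proof does, and show by an example that this correction is necessary.

**Keywords:** weighted-Newton methods; local convergence; chord step; divided difference; Banach spaces

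**MSC:** 47J25; 49M15; 65H10; 65J15

## 1. Introduction

Let $B_1,B_2$ be nonzero Banach spaces, let $D\subseteq B_1$ be convex, and let $F:D\to B_2$ be Fréchet differentiable. We consider iterations for a solution $\alpha$ of

$$F(x)=0, \tag{1}$$

and ask for an explicit ball of starting points from which they converge. Each iteration begins with the Newton step

$$y_n=x_n-F'(x_n)^{-1}F(x_n). \tag{2}$$

With $F[\cdot,\cdot]$ a first order divided difference, it continues with one of

$$z_n=y_n-\big(2F[y_n,x_n]-F'(x_n)\big)^{-1}F(y_n), \tag{3}$$

$$z_n=y_n-\big(2F[y_n,x_n]^{-1}-F'(x_n)^{-1}\big)F(y_n), \tag{4}$$

$$z_n=y_n-F[y_n,x_n]^{-1}F'(x_n)F[y_n,x_n]^{-1}F(y_n), \tag{5}$$

and ends with

$$x_{n+1}=z_n-\big(2F[z_n,y_n]-F[z_n,x_n]\big)^{-1}F[z_n,y_n]F[z_n,x_n]^{-1}F(z_n). \tag{6}$$

We name each method by its middle substep.

For scalar equations, these methods belong to the eighth order family of Sharma and Arora [2]; see [3] for a variant. The Banach space versions are due to Sharma, Argyros and Kumar, and are numbered (7)–(9) in [1]. The main result there, Theorem 1, is the local convergence theorem for method (3). Related analyses under first derivative hypotheses treat other eighth order methods [4] and general three-step schemes [5,6]. We know of no other proof of the theorem of [1].

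The proof in [1] bounds each of the last two errors by the previous error plus the length of the correction, and estimates the correction factor by factor. For (6) there are four factors. One of the resulting bounds, $\int_0^1\mu(\theta\|z_0-\alpha\|)\,d\theta$, is dropped between the first two lines of [1, (28)], although it is at least $1$. That argument therefore does not establish the stated bound for $x_{n+1}$.

We avoid the product altogether. If $B$ and $N=2A-B$ are invertible, then substituting $A=\frac12(N+B)$ gives

$$N^{-1}AB^{-1}=\tfrac12\big(B^{-1}+N^{-1}\big). \tag{7}$$

No commutativity is needed. Thus (6) is the average of two *chord steps* $u\mapsto u-M^{-1}F(u)$, while (3) is a single chord step. One estimate handles both, and it gives the bounds stated in [1].

The other ingredients are classical. They are the affine normalization [7], the estimate for a chord step (see [8]), the treatment of the Newton step, which is the same as in [1], and the uniqueness argument (compare Wang [9]). Identity (7) is an elementary relative of the resolvent identity. Our contribution is its application to (6) and the proof that results.

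Section 2 contains the proofs. Section 3 gives two examples, one on the size of the radius and one on the reading of the hypotheses.

## 2. Local Convergence

We use the scalar functions of [1]. Let $\lambda_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\lambda_0(0)=0$, and suppose that $\lambda_0(t)=1$ has a least positive root $\varrho$. Let $\lambda,\mu$ on $[0,\varrho)$ and $\lambda_1,\mu_1$ on $[0,\varrho)^2$ be nonnegative, continuous and nondecreasing in each variable. Omitting the argument $t$ where no confusion can arise, put

$$g_1=\frac{\int_0^1\lambda((1-\theta)t)\,d\theta}{1-\lambda_0},\qquad p=2\lambda_1(g_1t,t)+\lambda_0,\qquad m=\int_0^1\mu(\theta g_1t)\,d\theta,$$

$$g_2=\Big(1+\frac{m}{(1-p)(1-\lambda_0)}\Big)g_1,\qquad q=2\lambda_1(g_2t,g_1t)+\lambda_1(g_2t,t),$$

$$g_3=\Big(1+\frac{\mu_1(g_2t,g_1t)}{(1-q)(1-\lambda_1(g_2t,t))}\Big)g_2. \tag{8}$$

Let $[0,r)\subseteq[0,\varrho)$ be the largest interval on which these functions are defined and $p,q,g_3<1$. On it they are all nondecreasing, and $g_1\le g_2\le g_3<1$. We have $r>0$ when $\lambda(0)=\lambda_1(0,0)=0$. In [1] the radius is defined as the least of the first roots of $g_i=1$, $i=1,2,3$. Whenever that construction applies, it gives this same $r$.

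Write $U$ and $\bar U$ for open and closed balls. The conditions (A) are as follows.

**(a₁)** $D$ is convex, $F$ is continuously Fréchet differentiable, and $F[\cdot,\cdot]:D\times D\to L(B_1,B_2)$ satisfies $F[x,y](x-y)=F(x)-F(y)$ and $F[x,x]=F'(x)$.

**(a₂)** $\alpha\in D$, $F(\alpha)=0$ and $F'(\alpha)^{-1}\in L(B_2,B_1)$.

**(a₃)** $\|F'(\alpha)^{-1}(F'(x)-F'(\alpha))\|\le\lambda_0(\|x-\alpha\|)$ for $x\in D$.

**(a₄)** For $x,y\in D_0=D\cap U(\alpha,\varrho)$,

$$\begin{aligned}
\|F'(\alpha)^{-1}(F'(x)-F'(y))\|&\le\lambda(\|x-y\|),\\
\|F'(\alpha)^{-1}(F[x,y]-F'(\alpha))\|&\le\lambda_1(\|x-\alpha\|,\|y-\alpha\|),\\
\|F'(\alpha)^{-1}F'(x)\|&\le\mu(\|x-\alpha\|),\\
\|F'(\alpha)^{-1}F[x,y]\|&\le\mu_1(\|x-\alpha\|,\|y-\alpha\|).
\end{aligned}$$

**(a₅)** $\bar U(\alpha,r)\subseteq D$.

**(a₆)** $\int_0^1\lambda_0(\theta R)\,d\theta<1$ for some $R\ge r$. Put $D_1=D\cap\bar U(\alpha,R)$.

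Condition (a₄) is written as it is used in the proofs of [1]. The printed condition differs in two places. It has $\mu(\|x-y\|)$ in the third line, and our proofs work with that reading too. It also transposes the arguments of $\lambda_1$. This makes no difference if $\lambda_1$ or $F[\cdot,\cdot]$ is symmetric, but in general it makes the theorem false (Example 2).

Replacing $F$ by $u\mapsto F'(\alpha)^{-1}F(\alpha+u)$, and the divided difference accordingly, only translates the iterates. **In all proofs we therefore assume $B_2=B_1$, $\alpha=0$ and $F'(0)=I$.**

Taking $x=y=0$ in (a₄) shows that $\mu,\mu_1\ge1$, and hence $m\ge1$. This is our only use of the last two lines of (a₄). From $F(u)=\int_0^1F'(\theta u)u\,d\theta=F[u,0]u$ we obtain

$$\|F(u)-u\|\le\|u\|\int_0^1\lambda_0(\theta\|u\|)\,d\theta\qquad(u\in D), \tag{9}$$

$$\|F(u)-u\|\le\lambda_1(\|u\|,0)\,\|u\|\qquad(u\in D_0). \tag{10}$$

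**Lemma 1 (chord step).** *Let $0\le k,c<1$. If $\|M-I\|\le k$ and $\|F(u)-u\|\le c\|u\|$, then $M$ is invertible and*

$$\|u-M^{-1}F(u)\|\le\frac{k+c}{1-k}\,\|u\|\le\frac{\|u\|}{(1-k)(1-c)}.$$

**Proof.** By the Neumann series, $M^{-1}$ exists and $\|M^{-1}\|\le1/(1-k)$. Now use

$$u-M^{-1}F(u)=M^{-1}\big((M-I)u-(F(u)-u)\big)$$

and $k+c\le1+c\le1/(1-c)$. □

**Theorem 1** ([1, Theorem 1]). *Suppose that (A) holds and $x_0\in U(\alpha,r)$. Then the iterates of method (3) are well defined, stay in $U(\alpha,r)$ and converge to $\alpha$. With $t_n=\|x_n-\alpha\|$,*

$$\|y_n-\alpha\|\le g_1(t_n)t_n,\qquad\|z_n-\alpha\|\le g_2(t_n)t_n,\qquad\|x_{n+1}-\alpha\|\le g_3(t_n)t_n, \tag{11}$$

*and each right-hand side is at most $t_n<r$. Moreover, $\alpha$ is the only solution of (1) in $D_1$.*

**Proof.** Consider one iteration $x\mapsto y\mapsto z\mapsto x_+$ with $t=\|x\|<r$. Since $g_i(t)<1$, each bound below places the new point in $U(0,r)\subseteq D_0$.

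*First substep.* As $\|F'(x)-I\|\le\lambda_0<1$, the inverse of $F'(x)$ exists and has norm at most $1/(1-\lambda_0)$. Hence

$$\|y\|=\Big\|F'(x)^{-1}\int_0^1\big(F'(x)-F'(\theta x)\big)x\,d\theta\Big\|\le g_1t.$$

*Second substep.* The operator $M=2F[y,x]-F'(x)$ satisfies $\|M-I\|\le2\lambda_1(g_1t,t)+\lambda_0=p$. By (9), Lemma 1 applies with $k=p$ and $c=\lambda_0$, so

$$\|z\|\le\frac{\|y\|}{(1-p)(1-\lambda_0)}\le g_2t.$$

*Third substep.* By (a₄), both $B=F[z,x]$ and $N=2F[z,y]-B$ lie within distance $q<1$ of $I$. They are therefore invertible, and (7) gives

$$x_+=\tfrac12\big(z-B^{-1}F(z)\big)+\tfrac12\big(z-N^{-1}F(z)\big).$$

By (10), Lemma 1 applies to both terms with $k=q$ and $c=\lambda_1(\|z\|,t)\le q$, so

$$\|x_+\|\le\frac{\|z\|}{(1-q)(1-\lambda_1(\|z\|,t))}. \tag{12}$$

This is at most $g_3t$, because $\|z\|\le g_2t$ and $\mu_1\ge1$.

Induction now gives (11) and $t_n\le g_3(t_0)^nt_0\to0$. Finally, if $u\in D_1$ and $F(u)=0$, then (9) gives $\|u\|\le\|u\|\int_0^1\lambda_0(\theta R)\,d\theta$. By (a₆), $u=0$. □

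We turn to methods (4) and (5). Put $e=\lambda_1(g_1t,t)$ and, as in [1],

$$\bar g_2=\Big(1+\frac{\mu(t)\,m}{(1-e)^2}\Big)g_1,\qquad\bar{\bar g}_2=\Big(1+\frac{2m}{1-e}+\frac{m}{1-\lambda_0}\Big)g_1.$$

Let $\gamma_2$ be either function. Define $\gamma_3$ by (8) with $\gamma_2$ in place of $g_2$, leaving $q$ unchanged. Let $[0,\rho)\subseteq[0,\varrho)$ be the largest interval on which these functions are defined and $p$, $q$, $\lambda_1(\gamma_2t,t)$ and $\gamma_3$ are all less than $1$.

Theorems 2 and 3 of [1] pair $\bar g_2$ with method (4) and $\bar{\bar g}_2$ with method (5). In fact either function serves for either method.

**Theorem 2.** *Let $\gamma_2\in\{\bar g_2,\bar{\bar g}_2\}$, and suppose that (A) holds with $\rho$ in place of $r$. Then the conclusions of Theorem 1 hold for methods (4) and (5), with $\gamma_2,\gamma_3,\rho$ in place of $g_2,g_3,r$.*

**Proof.** Let $t=\|x\|<\rho$. As before, $\|y\|\le g_1t$. Put $E=F[y,x]$ and $J=F'(x)$, and note that $2e+\lambda_0=p<1$. By (10) and Lemma 1 with $k=c=e$, the point $w=y-E^{-1}F(y)$ is defined and $\|w\|\le\frac{2e}{1-e}\|y\|$. We claim that

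$$\|z\|\le\Big(1+\frac{4e}{1-e}\Big)\|y\|. \tag{13}$$

For method (5), we have $z=w+E^{-1}(E-J)E^{-1}F(y)$. Here $\|E-J\|\le e+\lambda_0<1-e$ and $\|F(y)\|\le(1+e)\|y\|$. The second term thus has norm at most $\frac{1+e}{1-e}\|y\|$, which proves (13).

For method (4), we have $z=2w-(y-J^{-1}F(y))$. If $\|u\|\le t$ and $0\le\theta\le1$, comparison with $F'(\theta u)$ gives $\|F'(u)-I\|\le\lambda((1-\theta)t)+\lambda(\theta t)$. Integrating in $\theta$ yields $\|F'(u)-I\|\le2(1-\lambda_0)g_1$. Consequently

$$\|y-J^{-1}F(y)\|=\Big\|J^{-1}\int_0^1\big(F'(x)-F'(\theta y)\big)y\,d\theta\Big\|\le4g_1\|y\|.$$

Since $4g_1\le2\gamma_2\le\gamma_3<1$, we again get (13).

Next, the inequalities $4e(1-e)\le1$, $(1-e)^2\ge1-p$ and $e<\frac12$ give

$$\frac{4e}{1-e}\le\frac1{(1-e)^2}\le\min\Big\{\frac1{1-p},\frac2{1-e}\Big\}.$$

So (13) implies $\|z\|\le\min\{g_2,\bar g_2,\bar{\bar g}_2\}\,t\le t$. The derivation of (12) therefore applies unchanged and gives $\|x_+\|\le\gamma_3t$. Convergence and uniqueness follow as in Theorem 1. □

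**Remark 1.** In Theorem 1, the second inequality of Lemma 1 serves only to match the functions of [1]. If we keep the first inequality instead, the same proof works with $g_2,q,g_3$ replaced by

$$G_2=\frac{p+\lambda_0}{1-p}\,g_1,\qquad Q=2\lambda_1(G_2t,g_1t)+\lambda_1(G_2t,t),\qquad G_3=\frac{Q+\lambda_1(G_2t,t)}{1-Q}\,G_2.$$

The radius, also in (a₅) and (a₆), becomes the largest $r^*\le\varrho$ such that $g_1,p,G_2,Q,G_3<1$ on $[0,r^*)$. This version needs no hypothesis involving $\mu$ or $\mu_1$. Under (A) we have $G_2\le g_2$, $Q\le q$ and $G_3\le g_3$ on $[0,r)$, so $r^*\ge r$. Like the theorems of [1], these results do not assert convergence of order eight.

## 3. Numerical Examples

**Example 1.** Let $F(x)=x+x^2/2$ on $D=[-1,1]$, with $\alpha=0$ and $F[x,y]=1+(x+y)/2$. Conditions (A) hold with $R=1$ and

$$\lambda_0(t)=\lambda(t)=t,\qquad\lambda_1(s,t)=\frac{s+t}2,\qquad\mu(t)=1+t,\qquad\mu_1=1+\lambda_1.$$

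Here $g_3(0.19)\approx0.92$ and $g_3(0.20)\approx1.05$, so $0.19<r<0.20$. At $t=0.3$, the functions of Remark 1 take the following rounded values.

| $g_1$ | $p$ | $G_2$ | $Q$ | $G_3$ |
|---|---|---|---|---|
| 0.21 | 0.66 | 0.62 | 0.49 | 0.89 |

Hence $r^*>0.3$, which exceeds $r$ by more than 50%.

**Example 2.** We show that Theorem 1 fails if the second bound in (a₄) is taken to be $\lambda_1(\|y-\alpha\|,\|x-\alpha\|)$, as printed in [1]. On the Euclidean plane $D=\mathbb R^2$, let

$$F(u)=\big(u_1+\tfrac\varepsilon2u_1^2,\;u_2\big),\qquad\alpha=0,\qquad0<\varepsilon<1.$$

For $u\ne v$, let $P_{u,v}$ be the orthogonal projection onto $(u-v)^\perp$, and set

$$F[u,v]=F'\big(\tfrac{u+v}2\big)-\|v\|P_{u,v},\qquad F[u,u]=F'(u).$$

This is a divided difference, because $F$ is quadratic and $P_{u,v}(u-v)=0$. It satisfies $\|F[u,v]-I\|\le2\|v\|+\varepsilon\|u\|$. The printed conditions therefore hold with $R=\varrho=1/\varepsilon$ and

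$$\lambda_0(t)=\lambda(t)=\varepsilon t,\quad\lambda_1(s,t)=2s+\varepsilon t,\quad\mu(t)=2+t,\quad\mu_1(s,t)=1+s+2t.$$

As $\varepsilon\to0$, the functions $g_1,p,g_2,q,g_3$ tend to $0$ uniformly on $[0,1]$. Thus $r>1$ for small $\varepsilon$.

Now take $x_0=(\frac12,0)$. Then $y_0=(\frac{\varepsilon}{8+4\varepsilon},0)$, and $2F[y_0,x_0]-F'(x_0)$ annihilates $(0,1)$. So $z_0$ is undefined although $x_0\in U(\alpha,r)$.
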